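\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nL}{n_{\mathrm{LASSO}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\begin{document}

\title{Sparse Binary Regression. The First Moment Curve and the Exact Circuit Exponent of the Hard Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computation in the regression model $Y=X\beta^*+W$, with an $n\times p$ standard Gaussian design, a binary vector $\beta^*$ having $k=p^{o(1)}$ non-zero entries, and Gaussian noise of variance $\sigma^2=o(k)$. Gamarnik and Zadik attached to this model the first moment curve $\Gamma(\zeta)=(2\zeta k+\sigma^2)^{1/2}p^{-\zeta k/n}$. They found that it develops a barrier when $n$ drops below $\nL=(2k+\sigma^2)\log p$, and conjectured that the associated overlap gap makes the problem hard. We prove, with no complexity assumption, that $\Gamma$ determines the size of the smallest low-depth circuit solving the problem. Specifically, when $k\to\infty$ and $n/\nL\to\alpha<1$,
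\begin{enumerate}
\item[(a)] Above the information-theoretic threshold, and for $n\ge k$, the least squares estimator has low-depth circuit complexity
\[
p^{o(k)}\max_{1/2\le\zeta\le1}\big(\Gamma(\zeta)/\Gamma(1)\big)^n=p^{(\kappa(\alpha)+o(1))k},
\]
where $\kappa(\alpha)=1-\alpha+\alpha\log\alpha$ for $\alpha\ge\frac12$ and $\kappa(\alpha)=\frac12-\alpha\log2$ for $\alpha\le\frac12$.
\item[(b)] The lower bound holds for algorithms that query such circuits adaptively and compute without restriction between queries. With a smaller exponent they cannot find one coordinate of the support, or tell the data from pure noise. Hence $\nL$, including its constant, is the computational threshold for this class.
\item[(c)] There is a further transition at $n=k\log p$. Above it the complexity equals the height of the barrier. Below it the complexity is exponentially smaller than the height.
\end{enumerate}
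\end{abstract}

\section{Introduction}

This paper is about the computational cost of inference in the linear model
\[
Y=X\beta^*+W.
\]
Here $X$ is an $n\times p$ matrix of independent standard normal variables, $W$ has independent $N(0,\sigma^2)$ entries, and $\beta^*\in\{0,1\}^p$ has exactly $k$ ones. One observes $(X,Y)$ and looks for the support of $\beta^*$. The maximum likelihood estimator $\beta_2$ solves
\[
(\Phi_2)\qquad \min\ \|Y-X\beta\|_2\quad\text{subject to}\quad\beta\in\{0,1\}^p,\ \|\beta\|_0=k.
\]

When $k=p^{o(1)}$ and $\sigma^2=o(k)$, two sample sizes govern the problem:
\[
n^*=\frac{2k\log p}{\log(1+2k/\sigma^2)}\qquad\text{and}\qquad \nL=(2k+\sigma^2)\log p .
\]
Gamarnik and Zadik \cite{GZ17} showed that at $n^*$ the estimator $\beta_2$ passes from missing almost all of the support to finding almost all of it. Reeves, Xu and Zadik \cite{RXZ19} proved the corresponding statement for the optimal estimator. The LASSO \cite{Wai09} and correlation thresholding \cite{FRG09} need about $\nL$ samples, and $\nL/n^*\to\infty$.

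To explain the gap, \cite{GZ17} introduced the curve
\begin{equation}\label{eq:Gamma}
\Gamma(\zeta)=(2\zeta k+\sigma^2)^{1/2}\exp\Big(-\frac{\zeta k\log p}{n}\Big),\qquad 0\le\zeta\le1 .
\end{equation}
It is a first moment estimate of the smallest normalized residual among vectors that miss a fraction $\zeta$ of the support. For $n^*<n<\nL$ it has an interior maximum, which separates the uninformative vectors at $\zeta=1$ from the truth at $\zeta=0$. Gamarnik and Zadik proved a corresponding Overlap Gap Property (OGP) for $n\le ck\log p$, and conjectured that it is the reason for hardness throughout $n<\nL$. A barrier obstructs algorithms that move through the landscape, but an algorithm need not move through the landscape at all. This leads to our questions.
\begin{center}
\textit{Does the barrier of $\Gamma$ force hardness in a model of computation that makes\\ no reference to the landscape? Does its height tell us how hard the problem is?}
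\end{center}

The evidence for hardness so far is of three kinds. Landscape arguments apply to local search and Markov chains \cite{GZ22,CSZ24}. Low-degree polynomials are known to fail at associated testing problems \cite{BEH22,AV23}. These results bound a degree, and passing from degree to running time is a heuristic which loses the constant in the exponent. Reductions from other conjectures cover correlated designs \cite{BDT24,KKMR24,GVV24} or unidentifiable instances \cite{GVV24}. On the other side, some problems with an OGP are easy \cite{LS24}.

Boolean circuits of small depth are a standard model in which unconditional lower bounds can be proved. Gamarnik, Jagannath and Wein \cite{GJW24} derived such bounds from the OGP for optimization problems with no planted signal. Gamarnik, Mossel and Zadik \cite{GMZ23} proposed circuit lower bounds as a way to study statistical-computational gaps. They obtained them for estimators that must work all the way to an all-or-nothing threshold; see \cite{YZ26} for an analogue for stable algorithms. These arguments use the narrowness of the statistical transition, and do not locate the computational one.

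Technically the closest work is Rossman's lower bound for $k$-clique \cite{Ros08} and its extension to subgraph isomorphism \cite{LRR17,Rth19}, where the exponent is also expressed through expected numbers of partial solutions. Bounded-depth lower bounds for $k$-SUM and $k$-XOR were obtained in \cite{Lin26}. Planted sums and planted paths are treated in the recent preprints \cite{A26a,A26b}, where discrete derivative and resampling arguments also appear. The endpoint $\alpha=0$ below is a vector analogue of planted $k$-SUM. Our main concern is $0<\alpha<1$, where every part of the planted solution is correlated with $Y$ and, given $Y$, with every other part. We know of no earlier matching exponential upper and lower bounds for sparse regression in this range.

\subsection*{Results}

Let $n/\nL\to\alpha$ and put
\begin{equation}\label{eq:kappa}
\Delta_\alpha(x)=x+\alpha\log(1-x),\qquad \kappa(\alpha)=\max_{0\le x\le1/2}\Delta_\alpha(x).
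\end{equation}
The function $\Delta_\alpha$ is the curve $\Gamma$ in different units. Uniformly in $x\in[0,1/2]$,
\begin{equation}\label{eq:units}
n\log\frac{\Gamma(1-x)}{\Gamma(1)}=\big(\Delta_\alpha(x)+o(1)\big)k\log p .
\end{equation}
For every fixed $\epsilon>0$ we prove the following.

\begin{enumerate}
\item[(a)] Above $n^*$, and for $n\ge k$, a circuit of constant depth and size $p^{(\kappa(\alpha)+\epsilon)k}$ solves $\Phi_2$ exactly with high probability (w.h.p.). Circuits of size $p^{(\kappa(\alpha)-\epsilon)k}$ fail, even with depth $o(\log p/\log(k\log p))$.

\item[(b)] The failure persists if $p^{o(1/d)}$ circuits of depth $d$ are chosen adaptively, and if their input gates are arbitrary functions of as many as $(\kappa(\alpha)-\epsilon)k$ columns. Such an algorithm w.h.p.\ behaves exactly as it would on pure noise. For $\alpha>1$, on the other hand, $O(k\log p)$ queries of size $O(p)$ recover $\beta^*$. So the cost jumps from polynomial to $p^{\Theta(k)}$ at $\nL$.

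\item[(c)] For $0<\alpha<1$ the maximum of $\Gamma$ lies at $\zeta=\alpha+o(1)$. When $\alpha\ge1/2$, the complexity is therefore the full height $(\max\Gamma/\Gamma(1))^n$ of the barrier, up to a factor $p^{o(k)}$. When $\alpha<1/2$, it is exponentially smaller. An optimal circuit then builds two halves of the support separately and joins them, and never visits the top of the barrier.
\end{enumerate}

\subsection{On the Computational Model}

Our lower bound concerns a restricted class of algorithms. It does not cover all polynomial-time algorithms. In fact it remains true at $\sigma=0$, where lattice basis reduction recovers $\beta^*$ in polynomial time \cite{GZ18}. The same limitation is familiar from OGP and low-degree bounds.

The class is nevertheless large. Suppose a method accesses $X$ by repeatedly selecting the column with the best score and then reading that column. If it uses $(k\log p)^{O(1)}$ steps and digits of precision, then it belongs to the class with $d=1$, because the best score can be found by binary search with OR gates. Orthogonal matching pursuit, iterative hard thresholding, the Frank--Wolfe method for the LASSO, and the local search of \cite{GZ22} have this form. The class also permits exhaustive search over sets of $\Omega(k)$ columns, hashing, and collision finding in lists of size $p^{\Omega(k)}$. When $k$ is polylogarithmic in $p$ we allow depth $o(\log p/\log\log p)$. This is a natural limit, since polynomial-size circuits of depth $O(\log p/\log\log p)$ already contain $\mathrm{NC}^1$.

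\subsection{Methods}

We start from a matrix of pure noise and insert the $k$ true columns. As a function of which columns have been inserted, each gate is a multilinear polynomial in $k$ Boolean variables. The switching lemma shows that a monomial of degree $t$ would be present with probability about $p^{-t}$ or less if the inserted columns were noise. A change of measure turns this into $p^{-k\Delta_\alpha(t/k)}$ for the true columns. This is how $\Gamma$ enters.

It follows that the output gate has no non-constant monomial of small degree. If it has one of large degree, then somewhere in the circuit two small monomials are multiplied to give a large one. Locating this first merge is Rossman's idea \cite{Ros08}. We use monomials in place of his sensitive sets, which lets $k$ be much larger than $\log p$.

Bounding the three monomials in a merge separately gives the wrong exponent, because a merge can jump over the maximum of $\Delta_\alpha$. The main new step is to show that such jumps are expensive. We condition on the columns common to the two monomials, and bound the probability that both are present by Gaussian hypercontractivity. A similar use of hypercontractivity appears in lower bounds for nearest neighbor search \cite{ALRW17}. An elementary inequality then shows that every merge has probability at most about $p^{-\kappa(\alpha)k}$.

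The matching circuit combines randomized forward selection with the meet-in-the-middle method \cite{HS74}. The two lists are joined by randomized routing, in the spirit of \cite{VB81}.

\paragraph{Organization}
Section~\ref{sec:main} defines the algorithms and states the theorems. Section~\ref{sec:noise} studies circuits whose input is pure noise. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:open} lists open questions.

\section{Model and the Main Results}\label{sec:main}

We take $\beta^*$ uniform among the $k$-sparse binary vectors, with $X,W,\beta^*$ independent. Its support is $S^*$. The $j$-th column of $X$ is $X_j$, and $X_T=\sum_{j\in T}X_j$. All limits are taken along a sequence of parameters with
\begin{equation}\label{eq:A}
k\to\infty,\qquad \sigma^2/k\to0,\qquad n/\nL\to\alpha\in[0,\infty).
\end{equation}
We allow $\sigma=0$, in which case $n^*=0$. Logarithms are natural unless a base is shown, and all maps are assumed measurable.

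Circuits consist of input gates, NOT gates, and AND and OR gates of unbounded fan-in. The \emph{size} is the number of gates plus the number of wires. The \emph{depth} is the largest number of AND and OR gates on a path. In a \emph{digit circuit} the input gates are binary digits of the entries of $X$ and $Y$, and a $k$-sparse output is written as a list of $k$ indices. Our upper bound uses digit circuits. The lower bound applies to the following stronger model.

An \emph{$(s,d)$-circuit} has one output, size at most $p^s$ and depth at most $d$. Each of its input gates is an arbitrary Boolean function of at most $s$ columns of $X$. A \emph{$(Q,s,d)$-algorithm}, where $Q,d\ge1$, is given $Y$ and a random seed, and makes $Q$ queries. A query is an $(s,d)$-circuit, and the answer is its value on $X$. Each query, and the final output, is an arbitrary function of $Y$, the seed and the earlier answers. Thus a digit circuit of size $p^s$, $s\ge1$, with depth $d$ and $Q$ outputs is a $(Q,s,d)$-algorithm.

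Our first theorem is the lower bound.

\begin{theorem}\label{thm:lower}
For every $\alpha\in[0,1)$ and $\epsilon\in(0,\kappa(\alpha))$ there is $\eta>0$ with the following property. Suppose that \eqref{eq:A} holds, and that
\[
s=(\kappa(\alpha)-\epsilon)k,\qquad (Qk\log p)^d\le p^\eta .
\]
Then $(X,Y,\beta^*)$ can be coupled with a standard Gaussian matrix $X^0$, independent of $(Y,\beta^*)$, so that each $(Q,s,d)$-algorithm w.h.p.\ receives the same answers on $(X,Y)$ as on $(X^0,Y)$. In particular, for every such algorithm:
\begin{enumerate}
\item[(a)] If it outputs a bit, then its acceptance probabilities on $(X,Y)$ and on the pure noise pair $(X^0,Y)$ differ by $o(1)$.
\item[(b)] If it outputs an index, then that index lies in $S^*$ with probability $o(1)$.
\item[(c)] If $n\ge(1+\delta)n^*$ for a fixed $\delta>0$, then it outputs $\beta_2$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

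The proof is in Section~\ref{sec:lower}. Our second theorem, proved in Section~\ref{sec:upper}, shows that the exponent cannot be improved.

\begin{theorem}\label{thm:upper}
Fix $\epsilon,\delta>0$. Suppose that \eqref{eq:A} holds and that $\max\{k,(1+\delta)n^*\}\le n\le p$. Then there are digit circuits of constant depth, and of size at most $p^{(\kappa(\alpha)+\epsilon)k}$ for large $k$, which output $\beta_2$ w.h.p.
\end{theorem}

Together the two theorems identify the complexity of $\Phi_2$.

\begin{coro}\label{cor:exact}
Suppose that \eqref{eq:A} holds and that $n\ge\max\{k,(1+\delta)n^*\}$ for a fixed $\delta>0$. Let $d\to\infty$ with $d\log(k\log p)=o(\log p)$. Let $\mathsf C_d$ be the smallest size of a digit circuit of depth at most $d$ that outputs $\beta_2$ with probability at least $1/2$. Then
\[
\log\mathsf C_d=n\max_{1/2\le\zeta\le1}\log\frac{\Gamma(\zeta)}{\Gamma(1)}+o(k\log p)=\big(\kappa(\alpha)+o(1)\big)k\log p .
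\]
\end{coro}

\begin{proof}
The condition on $d$ gives $k=p^{o(1)}$, so $n\le p$ eventually. Apply Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower}(c) with $Q=k\lceil\log_2p\rceil$, and \eqref{eq:units}. For $\alpha\ge1$ we have $\kappa(\alpha)=0$ and no lower bound is needed.
\end{proof}

Table~\ref{tab} lists the three phases. The function $\kappa$ is continuously differentiable, and its second derivative jumps at $\alpha=1/2$ and at $\alpha=1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Sample size & Point of $\Gamma$ that sets the cost & $\kappa(\alpha)$\\ \hline
$n^*<n<k\log p$ & the midpoint $\zeta=1/2$ & $\frac12-\alpha\log2$\\ \hline
$k\log p<n<\nL$ & the top of the barrier, $\zeta=\alpha$ & $1-\alpha+\alpha\log\alpha$\\ \hline
$\nL<n$ & no barrier & $0$\\ \hline
\end{tabular}
\caption{The circuit exponent of $\Phi_2$, with $\alpha=\lim n/\nL$.}\label{tab}
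\end{table}

Above $\nL$ the cost in our model is polynomial. This is the known analysis of correlation thresholding \cite{FRG09}, which we recall to complete the picture.

\begin{proposition}
If \eqref{eq:A} holds with $\alpha>1$ and $k=p^{o(1)}$, then a $(k\lceil\log_2p\rceil,2,1)$-algorithm outputs $\beta^*$ w.h.p.
\end{proposition}

\begin{proof}
Given $Y$ and $\beta^*$, the score $\langle X_j,Y\rangle/\|Y\|_2$ is Gaussian with variance at most one. Its mean is zero for $j\notin S^*$. For $j\in S^*$ its mean is $\|Y\|_2/(k+\sigma^2)$, which is $(1+o(1))\sqrt{2\alpha\log p}$ w.h.p. Fix $\alpha'\in(1,\alpha)$. By a union bound, w.h.p.\ the scores above $\sqrt{2\alpha'\log p}$ are exactly those of $S^*$. Locate them one at a time by binary search with OR gates.
\end{proof}

\section{Circuits in the Pure Noise Model}\label{sec:noise}

In this section $X^0$ is a standard Gaussian $n\times p$ matrix and there is no signal. We measure how a circuit reacts when several columns are replaced at once.

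An \emph{insertion} is a pair $\xi=(I,Z)\in[p]\times\R^n$, consisting of a position and a column. Let $\nu$ be the law under which $I$ is uniform and $Z$ is an independent standard Gaussian vector. Let $\xi_T=(\xi_u)_{u\in T}$ be insertions with distinct positions. For $A\subseteq T$, write $X^A$ for $X^0$ with column $I_u$ replaced by $Z_u$ for all $u\in A$. For a Boolean function $g$ of a matrix, define
\[
\partial g(\xi_T)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}g(X^A).
\]
By M\"obius inversion,
\begin{equation}\label{eq:mobius}
g(X^T)=\sum_{A\subseteq T}\partial g(\xi_A).
\end{equation}
So the numbers $\partial g(\xi_A)$ are the coefficients of the multilinear polynomial on $\{0,1\}^T$ that represents $A\mapsto g(X^A)$. We call a tuple of insertions \emph{active} for $g$ if its positions are distinct and $\partial g(\xi_T)\neq0$. This notion depends on $X^0$.

We use H\aa stad's switching lemma \cite{Has86} in the form given in \cite[Section 4.4]{OD14}. A $q$-random restriction leaves each variable free independently with probability $q$, and assigns independent uniform bits to the others. \emph{If $f$ is a DNF or CNF of width at most $w$, then after a $q$-random restriction its decision tree depth is at least $D$ with probability at most $(5qw)^D$.}

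\begin{proposition}\label{prop:noise}
Let $g$ be computed by an $(s,d)$-circuit, let $D\ge\max\{s,1\}$ be an integer, and put $L=3kD(10D)^d$. With probability at least $1-p^{s+k}2^{-D}$ over $X^0$,
\[
\nu^{\otimes j}\{\text{$j$-tuples active for $g$}\}\le(L/p)^j\qquad\text{for all }1\le j\le k .
\]
\end{proposition}

\begin{proof}
Let $q=(10D)^{-d}$. Let $X'$ be an independent copy of $X^0$, and let $J\subseteq[p]$ contain each index independently with probability $q$. For $y\in\{0,1\}^J$, let $G(y)$ be the value of $g$ after replacing $X^0_i$ by $X'_i$ for those $i\in J$ with $y_i=1$. Let $\mathcal B$ be the event that $G$ has no decision tree of depth $D$. We claim that
\begin{equation}\label{eq:switch}
\pr(\mathcal B)\le p^s2^{-D}.
\end{equation}

Generate $(X^0,X')$ by drawing two candidate columns for each position and then tossing a fair coin to decide which of them goes into $X^0$. Given the candidates, $g$ is a circuit in the $p$ bits that select them. Each input gate depends on at most $D$ bits. Up to negating variables, $G$ is a $q$-random restriction of this circuit. Perform the restriction in $d$ stages with parameter $1/(10D)$. An OR, respectively AND, of decision trees of depth $D$ is a DNF, respectively CNF, of width $D$. After one more stage it has a decision tree of depth $D$, except with probability $2^{-D}$. A union bound over the gates proves \eqref{eq:switch}.

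Next, a decision tree of depth $D$ has at most $(2D)^j$ monomials of degree $j$. To see this, write it as the sum, over accepting paths, of products of factors $y_i$ and $1-y_i$. A monomial with variable set $T$ must come from a path that queries all of $T$ and receives the answer $0$ outside $T$. The $j$ times at which this path queries $T$, together with the $j$ answers, determine $T$. This gives at most $\binom Dj2^j$ possibilities.

Let $a_j$ be the measure in the statement, and let $N_j$ be the number of monomials of degree $j$ in $G$. Averaging over $X'$ and $J$ gives
\[
\frac{(qp)^j}{j!}\,a_j=\E[N_j\mid X^0]\le(2D)^j+p^j\,\pr(\mathcal B\mid X^0).
\]
By \eqref{eq:switch} and Markov's inequality, $\pr(\mathcal B\mid X^0)\le p^{-k}$ except with probability $p^{s+k}2^{-D}$. In that case $a_j\le k^j(qp)^{-j}(3D)^j=(L/p)^j$ for all $j\le k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

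\subsection{Preliminaries}

We need two inequalities. The first is Nelson's Gaussian hypercontractivity in its two-function form \cite[Section 11.1]{OD14}. \emph{Let $U,V$ be jointly Gaussian standard vectors in $\R^n$ with $\E UV^\top=\rho I_n$. If $r_1,r_2\ge1$ and $\rho^2\le(r_1-1)(r_2-1)$, then for non-negative $f_1,f_2$,}
\begin{equation}\label{eq:hyper}
\E f_1(U)f_2(V)\le\big(\E f_1(U)^{r_1}\big)^{1/r_1}\big(\E f_2(V)^{r_2}\big)^{1/r_2}.
\end{equation}
The second will show that nothing is gained by jumping over the barrier.

\begin{lemma}\label{lem:calculus}
Let $0<\alpha<1$ and $0<z\le\min\{1/2,1-\alpha\}$. If $a,b\in[0,z)$ and $a+b\ge z$, then
\[
\max\big\{\Delta_\alpha(a+b),\ (1-b)\Delta_\alpha(a)+(1-a)\Delta_\alpha(b)\big\}\ge\Delta_\alpha(z).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_\alpha$ and $c=a+b<1$, and let $F$ be the second term in the maximum. The function $\Delta$ is concave, vanishes at $0$, and increases on $[0,1-\alpha]$. This settles the case $c\le1-\alpha$. If $c>1-\alpha$, raising $z$ to $\min\{1/2,1-\alpha\}$ preserves the hypotheses and strengthens the conclusion. So we assume that $c>1-\alpha$ and $z=\min\{1/2,1-\alpha\}$.

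We have $F=c-2ab+\alpha J$, where $J=(1-b)\log(1-a)+(1-a)\log(1-b)$. Consider $F$ and $J$ as functions of $a$ on the segment $\{a+b=c,\ a\le z,\ b\le z\}$. Then
\begin{equation}\label{eq:J}
-J''=\frac2{1-a}+\frac2{1-b}+\frac{1-b}{(1-a)^2}+\frac{1-a}{(1-b)^2}\ge\frac6{\sqrt{(1-a)(1-b)}}\ge\frac{12}{2-c},
\end{equation}
by two applications of the arithmetic-geometric mean inequality.

\smallskip
\textbf{Case 1:} $\alpha\ge1/2$. Here $2-c<1+\alpha\le3\alpha$, so $F''=4+\alpha J''\le0$. By symmetry it suffices to check the endpoint $a=z$. Concavity of $\Delta$ and $z\le1/2$ give
\[
(1-z)\Delta(b)\ge\frac{1-z}{z}\,b\,\Delta(z)\ge b\,\Delta(z),
\]
so $F\ge\Delta(z)$ at that endpoint.

\smallskip
\textbf{Case 2:} $\alpha<1/2$. Here $z=1/2$, and we may assume $\Delta(c)<\Delta(1/2)$. Put $x=\frac12-a$, $y=\frac12-b$ and $v=\sqrt{2(1-c)}\in(0,1)$, so that $x+y=v^2/2$. Our assumption reads $(1-v^2)/2<2\alpha\log(1/v)$. Since $2\log(1/v)\le1/v-v$, it implies $\alpha>v/2$. Also
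\begin{equation}\label{eq:Fhalf}
F-\Delta(1/2)=-2xy+\alpha(J+\log2).
\end{equation}
At both endpoints of the segment,
\[
J+\log2=\tfrac12\big(\log(1+v^2)-v^2\log2\big)\ge v^2(1-v^2)/16 .
\]
The inequality holds because $\log(1+t)-t\log2$ vanishes at $0$ and $1$ and has second derivative at most $-1/4$ between them. By \eqref{eq:J}, $-J''\ge24/(2+v^2)$. Using $xy\le v^4/16$, we obtain on the whole segment
\[
J+\log2\ge\frac{v^2(1-v^2)}{16}+\frac{12xy}{2+v^2}\ge xy\Big(\frac{1-v^2}{v^2}+\frac{12}{2+v^2}\Big)\ge\frac{4xy}{v}.
\]
For the last step, the bracket minus $4/v$ equals
\[
\frac{(1-v)(2-6v+5v^2+v^3)}{v^2(2+v^2)},
\]
and $2-6v+5v^2>0$ for all $v$. As $\alpha>v/2$, the right side of \eqref{eq:Fhalf} is non-negative.
\end{proof}

\subsection{The Coupling and a Roadmap}

It suffices to construct the coupling for $\alpha>0$. Indeed, if $\alpha=0$, choose $\alpha'>0$ with $\kappa(\alpha')>\kappa(0)-\epsilon/2$. Apply the result for $(\alpha',\epsilon/2)$ to an algorithm that ignores all but the first $n$ rows.

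So let $0<\alpha<1$, and set
\[
\gamma=\frac\epsilon{20},\qquad\eta=\frac{\alpha\gamma^2}6,\qquad K=k+\sigma^2,\qquad\alpha_k=\frac n{2K\log p},\qquad z=\min\Big\{\frac12,1-\alpha_k\Big\}.
\]
Then $\alpha_k\to\alpha$ and $k\le p^\eta$. In the rest of this section $k$ is large, $\Delta=\Delta_{\alpha_k}$, and $\kappa_k=\Delta(z)=\kappa(\alpha_k)$, which tends to $\kappa(\alpha)$. For a set $T$ with $|T|<K$ we abbreviate $\Delta[T]=\Delta(|T|/K)$.

Draw $X^0$, $W$, the seed, and insertions $\xi_u=(I_u,Z_u)\sim\nu$ for $u\in[k]$, all independently. Put $Z_T=\sum_{u\in T}Z_u$ and $Y=Z_{[k]}+W$. The positions are distinct with probability at least $1-k^2/p\to1$. Conditionally on this event, $X=X^{[k]}$, $Y$ and $S^*=\{I_1,\dots,I_k\}$ follow the regression model, and $X^0,Y,S^*$ are mutually independent. This conditional law is our coupling. Since the conditioning event has probability tending to one, we estimate probabilities without it. We call $T\subseteq[k]$ active for $g$ when $\xi_T$ is.

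For the analysis, split every AND or OR gate into a chain of gates of fan-in two. The functions computed in the resulting circuit are called its \emph{nodes}. An $(s,d)$-circuit has at most $p^s$ nodes. Each node is itself computed by an $(s,d)$-circuit, because it is obtained by deleting wires from a gate of the original circuit.

Let $\cF$ be the $\sigma$-field generated by $X^0$, $Y$ and the seed. It determines the $Q$ circuits that the algorithm queries on input $(X^0,Y)$. We must show that w.h.p.\ none of their outputs has a non-empty active set. Call $T\subseteq[k]$ \emph{small} if $|T|<zK$, and \emph{large} otherwise. Lemma~\ref{lem:one} will exclude small active sets at the outputs. Proposition~\ref{prop:merge} will exclude large active sets at every node.

\subsection{Change of Measure}

Let $\varphi_v$ be the density of $N(0,vI_n)$. If $|T|<K$, the conditional law of $\xi_T$ given $\cF$ has density
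\[
\Lambda_T=\varphi_{K-|T|}(Y-Z_T)/\varphi_K(Y)
\]
with respect to $\nu^{\otimes T}$. For $R\subset T$, the conditional density of $\xi_{T\setminus R}$ given $(\cF,\xi_R)$ is therefore $\Lambda_T/\Lambda_R$. Call $T$ \emph{typical} if
\[
\big|\log_p\Lambda_T-|T|+K\Delta[T]\big|\le2\gamma|T| .
\]
Call $R\subseteq[k]$ \emph{regular} for a node $g$ if
\[
\nu^{\otimes j}\{\xi':(\xi_R,\xi')\text{ is active for }g\}\le2^{|R|}p^{-(1-\gamma)j}\qquad\text{for all }1\le j\le k .
\]

\begin{lemma}\label{lem:good}
W.h.p.\ every $T\subseteq[k]$ with $|T|<K$ is typical, and every $R\subseteq[k]$ is regular for every node of every circuit queried on $(X^0,Y)$.
\end{lemma}

\begin{proof}
The empty set is typical. For $t=|T|\ge1$ we have $(t-K\Delta[T])\log p=-\frac n2\log(1-t/K)$, so
\[
\log\Lambda_T-(t-K\Delta[T])\log p=\frac12\sum_{i=1}^n(U_i^2-V_i^2),\qquad U=\frac Y{\sqrt K},\quad V=\frac{Y-Z_T}{\sqrt{K-t}}.
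\]
The pairs $(U_i,V_i)$ are independent pairs of standard normals with correlation $\sqrt{1-t/K}$. Factoring the difference of squares gives $(U_i^2-V_i^2)/2=\sqrt{t/K}\,G_iG_i'$, with $G_i,G_i'$ independent standard normals. For $|\lambda|\le1/2$ we have $\E e^{\lambda G_iG_i'}=(1-\lambda^2)^{-1/2}\le e^{\lambda^2}$. Note that $\gamma nt/K\le2\gamma t\log p$. The Chernoff bound with $\lambda=\pm\frac\gamma2\sqrt{t/K}$ now gives
\[
\pr(T\text{ is not typical})\le2e^{-\gamma^2nt/(4K)}=2p^{-\alpha_k\gamma^2t/2}\le2p^{-2\eta t}.
\]
There are at most $k^t\le p^{\eta t}$ sets of size $t$, and the first claim follows.

For the second claim take $D=Q+\lceil4k\log_2p\rceil\le8Qk\log p$ in Proposition~\ref{prop:noise}. Then
\[
L\le(10D)^{3d}\le(Qk\log p)^{6d}\le p^{6\eta}\le p^\gamma .
\]
Condition on $Y$, the seed and $\xi_{[k]}$. This does not change the law of $X^0$. Over all possible sequences of answers, the algorithm can query at most $2^Q$ circuits. For a node $g$ of one of them, and a set $A\subseteq[k]$ with distinct positions, let $g^A$ be $g$ with column $I_u$ frozen to $Z_u$ for all $u\in A$. This function is again computed by an $(s,d)$-circuit. Since $s\le k/2$, the conclusion of Proposition~\ref{prop:noise} holds for all the $g^A$ simultaneously, except with probability
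\[
2^Q\,p^s\,2^k\,p^{s+k}\,2^{-D}\le p^{-k}.
\]
Finally, $\partial g(\xi_R,\xi')=\sum_{A\subseteq R}(-1)^{|R\setminus A|}\partial g^A(\xi')$. So if $(\xi_R,\xi')$ is active for $g$, then $\xi'$ is active for one of these $2^{|R|}$ functions $g^A$.
\end{proof}

From now on all nodes belong to the circuits queried on $(X^0,Y)$, and so are determined by $\cF$. For $|T|<K$, let $\cE(g,T)$ be the event that $T$ is active for $g$, and that every subset of $T$ is typical and regular for $g$. This event depends only on $\cF$ and $\xi_T$.

\begin{lemma}\label{lem:one}
If $R\subsetneq T$ and $|T|<K$, then
\[
\pr\big(\cE(g,T)\mid\cF,\xi_R\big)\le2^{|R|}\,p^{-K(\Delta[T]-\Delta[R])+5\gamma|T|}.
\]
In particular, $\pr(\cE(g,T)\mid\cF)\le p^{-K\Delta[T]+5\gamma|T|}$.
\end{lemma}

\begin{proof}
Fix $\cF$ and $\xi_R$, and let $j=|T\setminus R|$. If $R$ is not regular, the event cannot occur. Otherwise the values of $\xi_{T\setminus R}$ for which it occurs have $\nu^{\otimes j}$-measure at most $2^{|R|}p^{-(1-\gamma)j}$. At these values both $T$ and $R$ are typical, so $\Lambda_T/\Lambda_R\le p^{\,j-K(\Delta[T]-\Delta[R])+4\gamma|T|}$. Multiply the two bounds.
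\end{proof}

\subsection{The Cost of a Merge}

\begin{proposition}\label{prop:merge}
Let $T_1,T_2$ be small sets whose union $T$ is large. For any nodes $g,g_1,g_2$,
\[
\pr\big(\cE(g,T)\cap\cE(g_1,T_1)\cap\cE(g_2,T_2)\mid\cF\big)\le2p^{-\kappa_kK+12\gamma k}.
\]
\end{proposition}

\begin{proof}
Note that $|T|<2zK\le K$. Let $R=T_1\cap T_2$, $A=T_1\setminus R$ and $B=T_2\setminus R$. The sets $A$ and $B$ are disjoint and non-empty. Put
\[
a=\frac{|A|}{K-|R|},\qquad b=\frac{|B|}{K-|R|},\qquad\text{so that }a+b<1 .
\]
Write $\cE_i=\cE(g_i,T_i)$ and $\pi_i=\pr(\cE_i\mid\cF,\xi_R)$.

Condition on $\cF$ and $\xi_R$. Then $\cE_1$ depends only on $\xi_A$, and $\cE_2$ only on $\xi_B$. Decompose $\xi_A$ into the sum $Z_A$ and a remainder, which consists of the positions and the vectors $Z_u-Z_A/|A|$ for $u\in A$. Do the same for $B$. The two remainders are independent of each other and of $(Z_A,Z_B,\cF,\xi_R)$. Averaging over them turns the indicators of $\cE_1,\cE_2$ into functions $f_1(Z_A),f_2(Z_B)$ with values in $[0,1]$ and means $\pi_1,\pi_2$.

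The conditioning reveals $Y-Z_R$, whose coordinates have unconditional variance $K-|R|$. So in each coordinate $Z_A$ and $Z_B$ have conditional variances $|A|(1-a)$ and $|B|(1-b)$, and conditional covariance $-|A||B|/(K-|R|)$. Their squared correlation is $ab/((1-a)(1-b))$. After standardizing them we can apply \eqref{eq:hyper} with $r_1=1/(1-b)$ and $r_2=1/(1-a)$. Since $f_i^{r_i}\le f_i$, we get
\begin{equation}\label{eq:rect}
\pr(\cE_1\cap\cE_2\mid\cF,\xi_R)\le\pi_1^{1-b}\pi_2^{1-a}.
\end{equation}

We now average over $\xi_R$. Let $\tilde\pi_i=\pi_i\,p^{K(\Delta[T_i]-\Delta[R])-6\gamma k}$. The two bounds of Lemma~\ref{lem:one} give, respectively,
\[
\tilde\pi_i\le1\qquad\text{and}\qquad\E[\tilde\pi_i\mid\cF]\le p^{-K\Delta[R]}.
\]
The exponents in \eqref{eq:rect} add up to more than one, so $\tilde\pi_1^{1-b}\tilde\pi_2^{1-a}\le\max_i\tilde\pi_i\le\tilde\pi_1+\tilde\pi_2$. Therefore $\pr(\cE_1\cap\cE_2\mid\cF)\le2p^{-K\Psi+12\gamma k}$, where
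\[
\Psi=\Delta[R]+(1-b)\big(\Delta[T_1]-\Delta[R]\big)+(1-a)\big(\Delta[T_2]-\Delta[R]\big).
\]
Lemma~\ref{lem:one} also gives $\pr(\cE(g,T)\mid\cF)\le p^{-K\Delta[T]+5\gamma k}$. It remains to show that $\max\{\Delta[T],\Psi\}\ge\Delta(z)$.

Let $r=|R|/K<z$, $\alpha'=\alpha_k/(1-r)$ and $z'=(z-r)/(1-r)>0$. The curve has the scaling property
\[
\Delta\big(r+(1-r)x\big)=\Delta(r)+(1-r)\Delta_{\alpha'}(x).
\]
The sets $T_1,T_2,T$ correspond to $x=a,b,a+b$, and $z$ corresponds to $x=z'$. Hence $a,b<z'\le a+b$. Moreover $1-z'=(1-z)/(1-r)\ge\max\{1/2,\alpha'\}$. The required inequality is thus Lemma~\ref{lem:calculus} for $(\alpha',z')$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work on the event that the positions are distinct and the conclusion of Lemma~\ref{lem:good} holds.

Suppose that some node has a large active set $T$, and let $g$ be the first such node in its circuit. It is not an input gate, whose active sets have size at most $s<\kappa_kK\le zK$. It is not a negation or a copy of an earlier node, since these operations preserve non-empty active sets. So $g=g_1g_2$ or $g=g_1+g_2-g_1g_2$, where $g_1,g_2$ are earlier nodes and have only small active sets. The monomial indexed by $T$ must then come from the product of their multilinear polynomials. Hence $T=T_1\cup T_2$, with $T_i$ small and active for $g_i$.

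There are at most $Qp^s$ nodes $g$, each of which determines $g_1$ and $g_2$, and at most $4^k$ pairs $(T_1,T_2)$. By Proposition~\ref{prop:merge}, the situation just described has probability at most
\[
2Q\,4^k\,p^{\,s-\kappa_kK+12\gamma k}=p^{-(8\gamma+o(1))k}\to0 .
\]

Next let $T$ be small, with $t=|T|\ge1$. By concavity, $K\Delta[T]\ge t\Delta(z)/z\ge2\kappa_kt\ge40\gamma t$. By Lemma~\ref{lem:one}, the probability that one of the $Q$ outputs has a non-empty small active set is at most
\[
Q\sum_{t\ge1}k^tp^{-35\gamma t}\to0,
\]
since $Qk\le p^\gamma$.

So w.h.p.\ no output has a non-empty active set. By \eqref{eq:mobius}, each of the $Q$ circuits then takes the same value on $X^{[k]}$ as on $X^0$. By induction on the queries, the two runs of the algorithm coincide.

Part (a) follows at once. Part (b) holds because $S^*$ is uniform and independent of $X^0$, $Y$ and the seed, and $k/p\to0$. For part (c), Lemma~\ref{lem:mle}(a) below shows that w.h.p.\ at least half of the support of $\beta_2$ lies in $S^*$. If an algorithm found $\beta_2$ with probability not tending to zero, then a random index from its output would contradict (b).
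\end{proof}

\section{A Circuit for the Problem $\Phi_2$}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Fix an integer $m\ge\max\{4,9/\epsilon\}$. Write $\Delta=\Delta_\alpha$ and $\kappa=\kappa(\alpha)$, and let $S_2$ be the support of $\beta_2$. We condition on $\beta^*$ throughout. We build a random circuit, whose random choices are fixed at the end.

\subsection{Preliminaries}

Part (a) of the next lemma is the positive half of the all-or-nothing theorem of \cite{GZ17}. We prove it because our assumptions are slightly different.

\begin{lemma}\label{lem:mle}
Suppose that \eqref{eq:A} holds and that $n\ge(1+\delta)n^*$. Then w.h.p.
\begin{enumerate}
\item[(a)] $|S_2\setminus S^*|<k/m$;
\item[(b)] any two of the numbers $\|Y-X_T\|_2^2$, $|T|=k$, differ by more than $p^{-5k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\sigma=0$, then $S_2=S^*$ almost surely. Let $\sigma>0$, $|T|=k$ and $j=|T\setminus S^*|\ge k/m$. Then $Y-X_T=W+V$, where $V\sim N(0,2jI_n)$ is independent of $W$. Hence
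\[
\pr(\|W+V\|_2\le\|W\|_2)\le\E e^{-\|V\|_2^2/(8\sigma^2)}=\Big(1+\frac j{2\sigma^2}\Big)^{-n/2}\le p^{-(1+\delta-o(1))k}.
\]
There are at most $p^k$ sets $T$.

(b) Let $j\in T\setminus T'$, and fix $W$ and all entries of $X$ except $x=X_{1j}$. Exactly one of $Y-X_T$ and $Y-X_{T'}$ depends on $x$. So the difference of their squared norms has the form $\pm(x+c_1)^2+c_2$. It lies in $[-p^{-5k},p^{-5k}]$ with probability at most $2p^{-5k/2}$. There are at most $p^{2k}$ pairs.
\end{proof}

W.h.p.\ all entries of $X$ and $Y$ are at most $p$ in absolute value. Let $\tau$ be the power of two in $(p^{-6k}/2,\,p^{-6k}]$. The circuit reads the entries rounded down to multiples of $\tau$, which takes $O(k\log p)$ digits per entry. Denote the rounded data by $\tilde X,\tilde Y$. For $|T|\le k$, rounding changes $\|Y-X_T\|_2^2$ by $O(nk^2p\tau)=o(p^{-5k})$. By Lemma~\ref{lem:mle}(b), w.h.p.\ $S_2$ is also the unique minimizer for the rounded data.

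Call an operation \emph{local} if it acts on $(k\log p)^{O(1)}$ bits and has a fan-in two circuit of depth $O(\log(k\log p))$. Iterated addition, multiplication, comparison and parity are local \cite{Vol99}. Cut such a circuit into $O(1)$ layers of depth $\lfloor\frac12\log_2(k\log p)\rfloor$, and write the outputs of each layer as DNFs. This shows that a local operation has constant depth and size $2^{O(\sqrt{k\log p})}=p^{o(k)}$. The same bounds hold for fetching a column from its index.

A \emph{record} is either void or a list of at most $k$ indices. Given $M$ records, we can select the first one satisfying a local condition, or one with the smallest residual, by comparing all pairs. This takes constant depth and size $M^2p^{o(k)}$. From now on $M$ is the power of two in $[p^{k/m},2p^{k/m})$.

\subsection{Reaching Half of the Support}

Let $\gamma=1/(20(1+\alpha)m^2)$. For $\ell\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$ put $\ell_i=\lfloor i\ell/m\rfloor$. A \emph{run of length $\ell$} starts with $T_0=\emptyset$ and makes $m$ steps. Step $i$ lists all sets $B\subseteq[p]$ of size $\ell_i-\ell_{i-1}$ in a fresh uniformly random order, which is wired into the circuit. It sets $T_i=T_{i-1}\cup B$ for the first $B$ that is disjoint from $T_{i-1}$ and satisfies
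\begin{equation}\label{eq:test}
\|\tilde Y-\tilde X_{T_{i-1}\cup B}\|_2^2\le n(k-\ell_i+\gamma k).
\end{equation}
If there is no such $B$, the run is void. Otherwise it outputs $T_m$. Each step has at most $M$ candidates, so a run has depth $O(m)$ and size $M^2p^{o(k)}$.

\begin{lemma}\label{lem:run}
Fix $U\subset S^*$ with $|U|=\ell$. W.h.p.\ the data are such that a run of length $\ell$ outputs $U$ with probability at least $p^{-(\kappa+1/m)k}$.
\end{lemma}

\begin{proof}
Let $U_i$ consist of the first $\ell_i$ elements of $U$. The vector $Y-X_{U_i}$ has law $N(0,(k-\ell_i+\sigma^2)I_n)$, so w.h.p.\ each extension from $U_{i-1}$ to $U_i$ satisfies \eqref{eq:test}. Let $N_i$ be the number of admissible sets $B$ when $T_{i-1}=U_{i-1}$. The run follows $U_1,\dots,U_m$ with probability $1/\prod_iN_i$. If $\alpha=0$, the trivial bound $\prod_iN_i\le p^\ell$ suffices.

Let $\alpha>0$, so that $n/k\to\infty$. By chi-square concentration and a union bound, w.h.p.
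\[
\|Y-X_V\|_2^2\ge n(k-|V|-\gamma k)\qquad\text{for all }V\subseteq S^*.
\]
Condition on values of $W$ and of the columns in $S^*$ for which this holds. Split a candidate $B$ into $A=B\cap S^*$ and $B'=B\setminus S^*$. Put $b=|B'|$, $v=k-\ell_i\ge k/3$ and $y=Y-X_{U_{i-1}\cup A}$. Then $\|y\|_2^2\ge n(v+b-\gamma k)$. Allowing for rounding, \eqref{eq:test} implies $\|y-X_{B'}\|_2^2\le n(v+2\gamma k)$. We have
\[
\E\exp\Big(-\frac{\|y-X_{B'}\|_2^2}{2v}\Big)=\Big(\frac v{v+b}\Big)^{n/2}\exp\Big(-\frac{\|y\|_2^2}{2(v+b)}\Big).
\]
By Markov's inequality, the event $\|y-X_{B'}\|_2^2\le n(v+2\gamma k)$ has probability at most $(v/(v+b))^{n/2}e^{5\gamma n}$.

There are at most $2^k$ choices of $A$, and then at most $p^b$ choices of $B'$. Let $\lambda_i$ be the integral of $\max\{\Delta',0\}$ over $[\ell_{i-1}/k,\ell_i/k]$. Then
\[
p^b\Big(\frac v{v+b}\Big)^{n/2}=p^{\,k\Delta(\ell_i/k)-k\Delta((\ell_i-b)/k)+o(k)}\le p^{(\lambda_i+o(1))k}.
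\]
By Markov's inequality again, w.h.p.\ $N_i\le p^{(\lambda_i+10\alpha\gamma+o(1))k}$ for all $i\le m$. Since $\Delta$ is concave, $\sum_i\lambda_i=\kappa+o(1)$. Also $10\alpha\gamma m\le1/(2m)$, and the lemma follows.
\end{proof}

Fix a partition $S^*=U\cup U'$ with $|U|=\lfloor k/2\rfloor$. The circuit performs $N=\lceil p^{(\kappa+2/m)k}\rceil$ independent runs of length $|U|$, and another $N$ of length $|U'|$, all in parallel. By Lemma~\ref{lem:run}, w.h.p.\ the first list of outputs contains $U$ and the second contains $U'$.

\subsection{Joining the Two Halves}

We cannot afford to examine all $N^2$ pairs, so we match the lists by keys. Let $w$ be the largest power of two not exceeding $\sqrt k\,p^{-3k/(4n)}/m$. Let $\theta$ be uniform on $\{0,\tau,2\tau,\dots,w-\tau\}^n$. Give a record $T$ of the first list, and a record $T'$ of the second, the keys
\[
\chi(T)=\big\lfloor(\tilde X_T+\theta)/w\big\rfloor,\qquad\chi'(T')=\big\lfloor(\tilde Y-\tilde X_{T'}+\theta)/w\big\rfloor,
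\]
where the floor is taken in each coordinate.

\begin{lemma}\label{lem:key}
There is a deterministic set $E\subset\mathbb Z^n$ of size $p^{o(k)}$ such that w.h.p.
\begin{enumerate}
\item[(a)] $\chi(U)-\chi'(U')\in E$;
\item[(b)] every $T$ with $|T|=|U|$ and $\chi(T)=\chi(U)$ has $|U\setminus T|<k/m$, and the same holds for $\chi'$ and $U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $n\ge k$, we have $k\tau=o(w)$. We also have $\sigma=o(w)$. Indeed, for $\sigma>0$ the bound $n\ge n^*$ gives $p^{k/n}\le(1+2k/\sigma^2)^{1/2}$, and hence
\[
\sigma/w\le2m(\sigma^2/k)^{1/2}(1+2k/\sigma^2)^{3/8}\to0 .
\]

(a) If $x,y$ are multiples of $\tau$, then the mean of $|\lfloor(x+\theta_i)/w\rfloor-\lfloor(y+\theta_i)/w\rfloor|$ is $|x-y|/w$. As $Y-X_{U'}-X_U=W$, we get
\[
\E\|\chi(U)-\chi'(U')\|_1\le\omega n,\qquad\omega=(\sigma+(k+1)\tau)/w\to0 .
\]
Take $E=\{e\in\mathbb Z^n:\|e\|_1\le\sqrt\omega\,n\}$, which has size $e^{o(n)}=p^{o(k)}$, and apply Markov's inequality.

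(b) Equal keys imply $\|X_T-X_U\|_\infty\le2w$. If $j=|U\setminus T|\ge k/m$, then $X_T-X_U\sim N(0,2jI_n)$. This event therefore has probability at most
\[
\big(4w/\sqrt{4\pi j}\big)^n\le(2/\sqrt m)^np^{-3k/4}\le p^{-3k/4}.
\]
There are at most $p^{\lceil k/2\rceil}$ sets $T$. The argument for $\chi'$ is the same.
\end{proof}

The circuit carries out the following procedure in parallel for all $e\in E$. Add $e$ to every key of the second list. Let $h=O(m)$ be the least integer with $M^h\ge NM$, so that $M^h<NM^2$. Each list is stored in its own array, whose addresses are strings of $h$ digits in base $M$. Each run is wired to an independent uniform initial address. The \emph{destination} of a record is $H(\text{its key})$, where $H$ is a uniformly random affine map over $\mathbb F_2$ from binary encodings of keys to addresses. The same $H$ is used for both lists.

In round $i=1,\dots,h$, every record replaces the $i$-th digit of its address by the $i$-th digit of its destination. Whenever several records reach one address, initially or after a round, one of them is kept. In each round an address selects among $M$ predecessors. So the whole procedure has depth $O(m)$ and size $NM^4p^{o(k)}$.

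\begin{lemma}\label{lem:route}
For $e=\chi(U)-\chi'(U')$, w.h.p.\ the address $H(\chi(U))$ finally holds records $T$ and $T'$ in the two arrays with $\chi(T)=\chi(U)$ and $\chi'(T')=\chi'(U')$.
\end{lemma}

\begin{proof}
Condition on the data, the runs and $\theta$, and mark one run with output $U$. The \emph{itinerary} of a record is the sequence of $h+1$ addresses that it would visit if it were never discarded. Records with different keys have independent uniform destinations and initial addresses. So their itineraries agree at a given time with probability $M^{-h}$. Hence, except with probability $(h+1)N/M^h\le(h+1)/M\to0$, every record that meets the marked itinerary has key $\chi(U)$. Such a record follows the marked itinerary from then on. So whichever records are kept, one with key $\chi(U)$ arrives at $H(\chi(U))$. The same argument applies to $U'$, whose shifted key is also $\chi(U)$.
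\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider each $e\in E$ and each address that finally holds a pair $(T,T')$. List all $k$-element sets consisting of a subset of $T\cup T'$ and at most $3k/m$ further indices. In total this gives at most $NM^5p^{o(k)}$ candidates. For the pair in Lemma~\ref{lem:route},
\[
S_2\setminus(T\cup T')\subseteq(S_2\setminus S^*)\cup(U\setminus T)\cup(U'\setminus T').
\]
By Lemmas~\ref{lem:mle} and~\ref{lem:key}, w.h.p.\ this pair is among those considered and the right side has fewer than $3k/m$ elements. So $S_2$ is a candidate.

Select the candidate with the smallest rounded residual by a tournament in groups of $M$. This takes $O(m)$ levels and size $NM^6p^{o(k)}$, and w.h.p.\ the winner is $S_2$. The entire circuit has depth $O(m)$ and size
\[
NM^6p^{o(k)}=p^{(\kappa+8/m+o(1))k}\le p^{(\kappa+\epsilon)k}.
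\]
Its failure probability, averaged over $\beta^*$, the data and its own random choices, tends to zero. Fix those choices so that the failure probability is at most this average.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:open}

The curve $\Gamma$ was introduced in \cite{GZ17} as an estimate of the least squares landscape, and its shape was offered as a sign of hardness. We have shown that it gives the exact exponent of the cost of the problem for circuits of small depth. For $k\log p<n<\nL$ that cost is the height of the barrier. With fewer samples the height overestimates the cost, and the value of $\Gamma$ at half overlap takes its place.

It is open whether $\kappa(\alpha)$ remains the right exponent for unrestricted algorithms when, say, $\sigma\ge1$. Proving this is out of reach. Disproving it may be possible, since fast matrix multiplication speeds up related correlation searches and is not captured by our model.

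Our exact formula needs $k=p^{o(1)}$ and $\sigma^2=o(k)$. When $k$ is a fixed power of $p$, the losses in the switching lemma enter the exponent. When $\sigma^2$ is comparable to $k$, the two halves of the support no longer have nearly equal keys, and joining them becomes a nearest neighbor problem. We do not know the exponent in general in either case.

Finally, Proposition~\ref{prop:noise} uses only that the columns are independent and identically distributed. The regression model enters Section~\ref{sec:lower} through its likelihood ratios and through \eqref{eq:hyper}. It would be interesting to know whether a first moment curve also gives the exact circuit exponent for group testing and for sparse generalized linear models.

\end{document}
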